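# Adaptive Pricing in Insurance: The Optimal High-Probability Regret under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer sets prices while learning its expected demand and claims, which are drawn from Gaussian processes. Zhang and Walton bounded the regret by $O(\sqrt{\gamma_TT\log T})$ for all horizons $T$ with probability $1-\delta$, where $\gamma_T$ is the maximum information gain. We determine the best possible bound of this kind. For Matérn priors of smoothness $0<\nu<2$ in dimension $d$, an elimination policy achieves
$$O\Big(\sqrt T\,\big(\log\log T+\log(1/\delta)\big)^{1+d/(4\nu)}\Big),$$
and no policy improves the dependence on $T$ or on $\delta$. For a single product and $\nu\ge2$, including squared exponential priors, the optimal order is $\sqrt{T\log\log T}$. The exponent of $\log\log T$ therefore jumps at $\nu=2$. Claims delayed by at most $m$ periods add only $O(m)$ to the regret at a fixed confidence level.

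## 1 Introduction

An insurer that launches a product must learn how demand and claims respond to price, and every experiment costs revenue. Zhang and Walton [23] model the expected demand and claims as independent Gaussian processes (GPs). Their Theorem 4.2 states that an upper confidence bound (UCB) policy has regret $O(\sqrt{\gamma_TT\log T})$ for all $T$ with probability $1-\delta$. For the Matérn kernels in their experiments, current estimates of $\gamma_T$ make this $\tilde O(T^{5/8})$. They leave delayed claims open for this model.

We find the exact order of this guarantee for both kernel families in [23]. The contributions are as follows.

- For $0<\nu<2$ and any number $d$ of products, the regret is at most $C\sqrt T(\log\log T+\log(1/\delta))^{1+d/(4\nu)}$ (Theorem 4.1). For the kernels in the experiments of [23], this is $\sqrt T(\log\log T)^{7/6}$.
- Every policy incurs regret of order $\sqrt T(\log\log T)^{1+d/(4\nu)}$ infinitely often, almost surely on the event that the optimal price is interior. The power of $\log(1/\delta)$ is also optimal (Theorem 4.2).
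- For one product and $\nu\ge2$, the optimal order drops to $\sqrt{T\log\log T}$. This includes the critical case $\nu=2$, where the paths are not $C^2$ (Theorem 4.3).
- Bounded delays cost an additive term that does not grow with $T$ (Theorem 5.1).

The exponent has a simple explanation. With probability about $e^{-z}$, the revenue has a plateau at its top whose volume is $z$ times the usual one. At a similar cost in probability, the plateau carries a peak that is narrower than usual by a factor $z^{1/(2\nu)}$. The insurer then faces $M=z^{1+d/(2\nu)}$ candidate prices at confidence level $e^{-z}$, which costs $\sqrt{TMz}$. Among the $\log T$ scales visited by time $T$, the worst has $z$ of order $\log\log T$.

### 1.1 Related Literature

**Bayesian optimization.** The bound of [23] builds on Srinivas et al. [16]. For Matérn kernels, the information gain estimates in [9, 19] give the rate $\tilde O(T^{(\nu+d)/(2\nu+d)})$. Shekhar and Javidi [15] give bounds in terms of a near-optimality dimension.

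For $d=1$ and $\nu>2$, Scarlett [14] proves an $O(\sqrt{T\log T})$ upper bound and an $\Omega(\sqrt T)$ lower bound on the noise-averaged regret. Iwazaki [9] and Takeno and Iwazaki [17] obtain $\sqrt T$ times a power of $\log T$ with high probability, for $\nu>2$ and all $d$. Both papers name high-probability lower bounds as an open problem. Zheng [24] bounds the expected regret by $O(\sqrt T\log\log T)$ for the squared exponential kernel and by $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$. For Brownian motion, Wang, Tan and Scarlett [22] determine the expected regret up to powers of $\log T$.

**Near-optimal sets.** The expected number of near-optimal grid points or cells is bounded by Grill, Valko and Munos [8] for Brownian motion, and by Zheng [24] for smooth fields. Ota [12] bounds the diameter of the near-optimal set. We need an exponential tail for the number of cells, which Proposition 4.1 supplies.

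**Bandit methods.** Our policy combines successive elimination [5] with grid refinement as in [4, 14, 22]. Hiding a narrow peak is a standard lower bound device [11], and finite-armed high-probability lower bounds appear in [7]. Obtaining an iterated logarithm from changes of measure at many scales goes back to Farrell [6]. For $\nu=2$ we use a barrier estimate of the kind familiar from Bramson [3].

**Delayed feedback.** Verma et al. [21] and Vakili et al. [18] study delays for functions in a reproducing kernel Hilbert space. The latter obtain an additive delay term, with a leading term that still involves $\gamma_T$.

### 1.2 Organization

Section 2 gives the model and Section 3 the policy. Section 4 contains the regret bounds, Section 5 treats delays, and Section 6 lists the rates for common kernels. Section 7 concludes. The propositions are proved in the Appendix.

## 2 Models and Assumptions

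### 2.1 Overview

The insurer sells $d$ products and chooses a price vector $p_t\in\mathcal P=[p_l,p_h]^d$ in period $t$. We assume $p_l>0$ and choose units so that $p_h-p_l=1$. Distances in $\mathcal P$ are measured in the maximum norm.

Let $f_0$ be the expected total claims and $f_1,\dots,f_d$ the expected demands. The expected revenue is
$$r(p)=\sum_{i=0}^d w_i(p)f_i(p),$$
where $w_0=-1$ and $w_i(p)$ is the $i$-th coordinate of $p$. The insurer observes each $f_i(p_t)$ with independent $N(0,\sigma_i^2)$ noise, where $\sigma_i>0$. Policies may be randomized.

The model of [23] is the case $d=1$. Omitting the demands gives ordinary Bayesian optimization, to which the same proofs apply.

Let $p^*$ maximize $r$, and define the gap and the regret by
$$\Delta(p)=r(p^*)-r(p),\qquad R_T=\sum_{t=1}^T\Delta(p_t).$$
For another function $\phi$, write $R_T(\phi)=\sum_{t\le T}(\max\phi-\phi(p_t))$.

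### 2.2 Gaussian Process Pricing Model

**Assumption 2.1.** The $f_i$ are independent stationary GPs with constant means. Each has either a Matérn kernel, with spectral density $S_i(\omega)\propto(\kappa_i^2+\|\omega\|^2)^{-\nu_i-d/2}$, or a squared exponential kernel, in which case $\nu_i=\infty$.

Put $\nu=\min_i\nu_i$. The constants $c,C>0$ may change between occurrences and depend only on the model, unless stated otherwise. A family of random variables is *uniformly sub-Gaussian* if each satisfies $\mathbb P(|X|>q)\le Ce^{-cq^2}$. By the triangle inequality for the sub-Gaussian norm, weighted sums with bounded total weight inherit this property.

A continuous GP with nondegenerate increments has almost surely at most one maximizer [10, Lemma 2.6], so $p^*$ is unique. Let $\mathcal I$ be the event that $p^*$ is interior. Then $\mathbb P(\mathcal I)>0$. Indeed, adding to $r$ a large multiple of the claims kernel centred at an interior point gives an equivalent law, under which $\mathcal I$ has positive probability.

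#### 2.2.1 Frequency bands

Suppose $\nu\le2$ and put $\varepsilon_j=2^{-j\nu}$. Each $S_i$ is radial and decreasing. We can therefore construct $f_i=\sum_{j\ge0}u_{i,j}$ from independent stationary GPs, in such a way that the sum up to $j$ has spectral density $(S_i(\omega)-S_i(2^j))_+$. The mean is placed in $u_{i,0}$.

Write $r_j=\sum_iw_iu_{i,j}$, and use $r_{\le j}$, $r_{>j}$ and $f_{>j}$ for the corresponding partial sums. The $i$-th component of $f_{>j}$ has spectral density $\min(S_i(\omega),S_i(2^j))$. Let $\mathcal G_j$ be the $\sigma$-field generated by the bands up to $j$.

Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $\mathcal P$ of side $2^{-j}$. For $Q\in\mathcal Q_j$, define
$$W_j(Q)=\max_{i,\ |\beta|\le d+3}\ \sup_{x\in\mathcal P}\frac{|\partial^\beta u_{i,j}(x)|}{\varepsilon_j2^{j|\beta|}\,(1+2^j\operatorname{dist}(x,Q))^{\nu/2}}.$$

These variables are uniformly sub-Gaussian. To see this, note that $u_{i,j}(2^{-j}\cdot)/\varepsilon_j$ has spectral density at most $C\mathbf 1\{\|\omega\|\le1\}$. Its derivatives of each fixed order therefore have bounded variance. Sobolev embedding and Gaussian concentration give a uniform sub-Gaussian tail for its $C^{d+3}$ norm on each unit cube. The weight in the denominator makes the union bound over cubes summable.

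It follows that the series converge uniformly on $\mathcal P$, and in $C^1$ when $\nu>1$. Also,
$$\mathbb E\|f_{>j}\|_\infty^2\le C(j+1)\varepsilon_j^2.\tag{2.1}$$

#### 2.2.2 Gaussian estimates

Let $*$ be an index with $\nu_*=\nu$ if $\nu\le2$, and let $*=0$ otherwise. Write $f\oplus b$ for the result of adding $b/w_*$ to $f_*$. Its revenue is $r+b$.

Suppose $\nu\le2$ and a stationary field has spectral density $S\ge c(4^j+\|\omega\|^2)^{-\nu-d/2}$. For smooth, compactly supported $b$, its Cameron–Martin norm on $\mathcal P$ satisfies
$$\|b/w_*\|_H^2\le C\,2^{j(2\nu+d)}\sum_{|\beta|\le d+3}4^{-j|\beta|}\|\partial^\beta b\|_{L^2}^2.\tag{2.2}$$
This follows from $\|h\|_H^2\le C\int|\hat h|^2/S$ and Plancherel's identity, after extending $1/w_*$ smoothly with compact support.

Let $2Q$ be the concentric double of $Q$. We write $\chi_Q$ for a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $2Q$.

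We use three published facts. In the first two, $A$ and $A'$ are closed, convex and symmetric.

- **Anderson's inequality [1].** For independent centred Gaussian fields, $\mathbb P(X+Y\in A)\le\mathbb P(X\in A)$.
- **Gaussian correlation inequality [13].** For a centred Gaussian field, $\mathbb P(X\in A\cap A')\ge\mathbb P(X\in A)\mathbb P(X\in A')$.
- **Small balls [20, Lemma 3].** A centred Matérn field of smoothness $\nu$ on $[0,1]^d$ satisfies $\mathbb P(\|X\|_\infty\le x)\ge\exp(-Cx^{-d/\nu})$ for $0<x\le1$.

We also use two changes of measure. For a Gaussian field $X$ and measurable $0\le\Phi\le1$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb E\Phi(X)\ge e^{-\|h\|_H^2}\big(\mathbb E\Phi(X+h)\big)^2.\tag{2.3}$$

Next, let $\mathbb P_f$ be the law of a policy's run given $f$. If an event $F$ depends on the first $T$ periods and $\sum_{t\le T}b(p_t)^2\le V$ on $F$, then
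$$\mathbb P_{f\oplus b}(F)\ge e^{-CV}\mathbb P_f(F)^2.\tag{2.4}$$
Indeed, the likelihood ratio is $L=e^{Z-\langle Z\rangle/2}$, where $Z$ is a martingale with conditionally Gaussian increments and $\langle Z\rangle\le CV$ on $F$. We have $\mathbb P_f(F)^2\le\mathbb E_f[L\mathbf 1_F]\,\mathbb E_f[L^{-1}\mathbf 1_F]$. The last factor is at most $e^{CV}$ because $\mathbb E_fe^{-Z-\langle Z\rangle/2}=1$.

By Jensen's inequality, (2.4) persists when both probabilities are averaged over $f$, even if $F$ and $b$ depend on $f$.

## 3 Pricing Policy

Let $\mathcal P_k$ be the set of vertices of the cubes in $\mathcal Q_k$. Given $\delta\in(0,1)$ and a parameter $B\ge1$, put
$$z_k=\log\frac{8(k+1)^2}{\delta},\qquad\lambda_{k,s}=B\sqrt{z_k/s}.$$
Note that $\sum_ke^{-z_k}\le\delta/4$.

**Algorithm 1 (GP Elimination Pricing).** Set $A_0=\mathcal P_0$ and $n_{-1}=0$. In phase $k=0,1,\dots$, start with all prices of $A_k$ active. For $s=1,2,4,\dots$:

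1. Charge each active price until it has been charged $s$ times in this phase. Let $\hat r(p)$ be its average observed revenue in the phase.
2. Compare the active prices, and deactivate those with $\hat r(p)<\max\hat r-3\lambda_{k,s}$.
3. If $\nu<2$, end the phase when $s\ge4^{k\nu}$. If $\nu\ge2$, end it when $s\ge2n_{k-1}$ and at most $B$ prices are active.

Let $n_k$ be the final value of $s$. Let $A_{k+1}$ consist of the points of $\mathcal P_{k+1}$ within $2^{-k-1}$ of a surviving price.

Write $p_k^\circ$ for a point of $\mathcal P_k$ nearest to $p^*$ in every coordinate. Call a comparison *accurate* if all its estimates have error at most $\lambda_{k,s}$.

**Lemma 3.1.** Suppose $p_k^\circ$ enters an accurate comparison and $\Delta(p_k^\circ)\le\lambda_{k,s}$. Then it survives, and every survivor has gap at most $6\lambda_{k,s}$. If $p_k^\circ$ survives phase $k$, then $p_{k+1}^\circ\in A_{k+1}$.

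*Proof.* We have $\hat r(p_k^\circ)\ge r(p^*)-2\lambda_{k,s}$ and $\max\hat r\le r(p^*)+\lambda_{k,s}$, so $p_k^\circ$ survives. Any survivor satisfies $r(p)\ge\hat r(p_k^\circ)-4\lambda_{k,s}$. Finally, each coordinate of $p_{k+1}^\circ-p_k^\circ$ is a multiple of $2^{-k-1}$ of absolute value less than $2^{-k}$. ∎

## 4 Bounds on the Regret

### 4.1 Upper Bound for Rough Priors

Let $N_j(\phi,u)$ be the number of cubes $Q\in\mathcal Q_j$ with $\max_Q\phi\ge\max\phi-u\varepsilon_j$. The first proposition shows that this number has an exponential tail, uniformly in the scale.

**Proposition 4.1.** Let $\nu\le2$, and let $\phi=r$ or $\phi=r-r_l$ for some $l\ge1$. For all $j\ge0$ and $u,z\ge1$,
$$\mathbb P\big(N_j(\phi,u)>Cu^{d/\nu}z\big)\le e^{-z}.$$

*Proof.* See Appendix A. ∎

The second shows that the bands are not unusually large at the optimal price. Choose $Q_j^*\in\mathcal Q_j$ containing $p^*$, and put $W_j^*=W_j(Q_j^*)$.

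**Proposition 4.2.** For $\nu\le2$, the variables $W_j^*$ are uniformly sub-Gaussian. For $\nu<2$, so are the variables $\Delta(p_k^\circ)/\varepsilon_k$.

*Proof.* See Appendix B. ∎

From now on, write
$$\alpha=1+\frac d{4\nu},\qquad\Lambda=\Lambda(T,\delta)=\log\frac{e\log(eT)}{\delta}.$$

**Theorem 4.1.** Let $0<\nu<2$ and $d\ge1$. There are $B$ and $C$, independent of $\delta$, such that with probability at least $1-\delta$ Algorithm 1 satisfies
$$R_T\le C\sqrt T\,\Lambda^{\alpha}\qquad\text{for all }T\ge1.$$

*Proof.* Here $\varepsilon_k^{-2}\le n_k<2\varepsilon_k^{-2}$. Put $M_k=C_1B^{d/\nu}z_k^{2\alpha-1}$ with $C_1$ large, and consider four events.

1. $\max\Delta\le B\sqrt{z_0}$.
2. $\Delta(p_k^\circ)\le\lambda_{k,n_k}$ for all $k$.
3. $6^dN_k(r,6B\sqrt{z_k})\le M_{k+1}$ for all $k$.
4. Every comparison in a phase with $|A_k|\le M_k$ is accurate.

For large $B$, each fails with probability at most $\delta/4$. For the first three, this follows from Gaussian concentration, Proposition 4.2 and Proposition 4.1, respectively. The fourth fails in phase $k$ with probability at most
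$$2M_k(1+\log_2n_k)e^{-cB^2z_k}\le e^{-z_k},$$
where we used $k+1\le e^{z_k}$.

On these events, we show by induction that $p_k^\circ\in A_k$ and $|A_k|\le M_k$. Both hold for $k=0$. By Lemma 3.1, $p_k^\circ$ survives phase $k$, and each final survivor is a vertex of a cube counted by $N_k(r,6B\sqrt{z_k})$. A cube has $2^d$ vertices, and a survivor contributes at most $3^d$ points to $A_{k+1}$. Event 3 completes the induction.

In phase $k$, the first use of a price costs at most $B\sqrt{z_0}$. A price that survives comparison $s$ is used at most $s$ more times before the next comparison, at total cost at most $6B\sqrt{z_ks}$. The phase therefore costs at most $C|A_k|\sqrt{z_kn_k}$.

Suppose phase $k\ge1$ starts by time $T$. At least $3^{-d}|A_k|$ prices were charged $n_{k-1}$ times in the previous phase, so $|A_k|n_k\le CT$. This inequality also holds for $k=0$. Consequently $k\le C\log(eT)$, $z_k\le C\Lambda$ and $|A_k|\le M:=C\Lambda^{2\alpha-1}$. Since $n_k\asymp4^{k\nu}$,
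$$R_T\le C\sqrt\Lambda\sum_k\min\Big(M\sqrt{n_k},\frac T{\sqrt{n_k}}\Big)\le C\sqrt{\Lambda MT}\le C\sqrt T\Lambda^\alpha.\qquad∎$$

### 4.2 Lower Bound for Rough Priors

In the next two propositions, a statement conditional on $\mathcal G_j$ applies also to policies that are told the bands up to $j$. The first proposition builds the plateau and the hidden peak at one scale.

**Proposition 4.3.** Let $\nu<2$, $j\ge0$, $z\ge4$ and $T=T(j,z):=\lfloor4^{j\nu}z^{2\alpha+2\nu/d}\rfloor$. There is an event $E(j,z)\in\mathcal G_j$ with
$$\mathbb P\big(\{\operatorname{dist}(p^*,\partial\mathcal P)\ge2^{1-j}\}\setminus E(j,z)\big)\le Cz^{-1/2},$$
on which every policy satisfies
$$\mathbb P\big(R_T\ge\tfrac12z^\alpha\sqrt T\mid\mathcal G_j\big)\ge e^{-Cz}.$$

*Proof.* See Appendix C. ∎

The second shows that such rare losses recur across scales.

**Proposition 4.4.** Let $\nu\le2$, $c_1,\gamma>0$ and $t_n=\lceil n^{10}4^{\nu n^2}\rceil$. Suppose that for large $n$ there are $\mathcal G_{n^2}$-measurable events $E_n$ and integers $T_n$, with $\mathbb P(\mathcal I\setminus E_n)\to0$. Suppose that on $E_n$ we have $t_{n-1}\le T_n\le t_n/2$, and every policy satisfies
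$$\mathbb P\big(R_{T_n}\ge c_1(\log n)^\gamma\sqrt{T_n}\mid\mathcal G_{n^2}\big)\ge1/n.$$
Then for every policy, almost surely on $\mathcal I$,
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt T(\log\log T)^\gamma}\ge2^{-1-\gamma}c_1.$$

*Proof.* See Appendix D. ∎

**Theorem 4.2.** Let $0<\nu<2$ and $d\ge1$. There are $c,C,\delta_0>0$ such that the following hold for every policy.

(a) Almost surely on $\mathcal I$,
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt T(\log\log T)^\alpha}\ge c.$$

(b) For all $\delta\le\delta_0$ and $T\ge(\log(1/\delta))^C$,
$$\mathbb P\big(R_T\ge c\sqrt T(\log(1/\delta))^\alpha\big)>\delta.$$

*Proof.* (a) Apply Proposition 4.3 with $j=n^2$ and $z=c'\log n$, where $c'$ is small enough that $e^{-Cz}\ge1/n$. The hypotheses of Proposition 4.4 then hold with $\gamma=\alpha$.

(b) When $j$ and $z$ exceed fixed constants, $\mathbb P(E(j,z))\ge\mathbb P(\mathcal I)/2$. Take $z=c'\log(1/\delta)$ and the largest $j$ with $T(j,z)\le T$. The conditions on $\delta$ and $T$ make $j$ and $z$ large enough, and $T(j,z)\ge cT$. Regret is nondecreasing in time, so the probability in question is at least $\mathbb P(\mathcal I)e^{-Cz}/2$. This exceeds $\delta$ when $c'$ and $\delta_0$ are small. ∎

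### 4.3 Smooth and Critical Priors

For $\nu\ge2$ the revenue has no plateaus at small scales, in the following sense.

**Proposition 4.5.** Let $d=1$ and $2\le\nu\le\infty$. Almost surely there is a finite $\Gamma\ge1$ such that
$$\frac{|p-p^*|^2}\Gamma\le\Delta(p)\le\Gamma,\qquad\frac{\Delta(p)}{|p-p^*|}\le\Gamma\frac{\Delta(p')}{|p'-p^*|}\tag{4.1}$$
whenever $0<|p-p^*|\le|p'-p^*|$.

*Proof.* See Appendix E. ∎

**Theorem 4.3.** Let $d=1$ and $2\le\nu\le\infty$.

(a) For each $\delta$ there are $B$ and $C_\delta$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies $R_T\le C_\delta\sqrt{T\Lambda}$ for all $T\ge1$.

(b) For every policy, $\limsup_TR_T/\sqrt{T\log\log T}>0$ almost surely on $\mathcal I$.

*Proof.* Part (b) is proved in Appendix F. For (a), fix $\Gamma$ so that (4.1) holds with probability at least $1-\delta/2$, and condition on such an $f$. Take $B\ge13\Gamma^2$.

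Let $g_k$ be the largest gap within distance $2^{-k-1}$ of $p^*$. By (4.1), a price at distance $x2^{-k-1}$ with $x\ge1$ has gap at least $xg_k/\Gamma$. Hence $g_l\ge2^{k-l}g_k/\Gamma$ for $l\le k$. Also $g_k\ge4^{-k-1}/\Gamma$.

Let $s_k$ be the least power of two that is at least $B^2z_k/(4\Gamma^2g_k^2)$, and put $\bar n_k=\max_{l\le k}2^{k-l}s_l$. Then
$$2\bar n_{k-1}\le\bar n_k\le B^2z_k/g_k^2\le B^2z_k\Gamma^216^{k+1}.\tag{4.2}$$
Since $|A_k|\le3B$, a union bound shows that for large $B$ all comparisons with $s\le\bar n_k$, in all phases, are accurate with probability at least $1-\delta/2$.

On this event, we show by induction that $p_k^\circ$ survives and $n_k\le\bar n_k$. For $s\le\bar n_k$ we have $\lambda_{k,s}\ge g_k\ge\Delta(p_k^\circ)$, so Lemma 3.1 applies. If the phase reaches $s=\bar n_k$, every survivor has gap at most $12\Gamma g_k$, and so lies within $6\Gamma^22^{-k}$ of $p^*$. There are at most $12\Gamma^2+1\le B$ such prices. Since $\bar n_k\ge2n_{k-1}$, the phase ends.

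As in Theorem 4.1, a price used $s$ times in phase $k$ costs at most $C_\delta\sqrt{z_ks}$. The $n_k$ at least double, so a phase that starts by time $T$ has $k\le1+\log_2T$. Summing the geometric series over completed phases and adding the current phase gives the result. ∎

## 5 Delayed Case

Suppose the claims of period $t$ are reported after $\tau_t\le m$ periods, labelled with their period of origin. The delay may depend on anything that has happened by period $t$, including the size of those claims. The insurer need not know $m$.

We modify Algorithm 1 in one way. Before each comparison, it waits until the claims it needs have arrived. While waiting, it charges a survivor of the previous phase, or any price in phase $0$, and discards the resulting observations.

**Theorem 5.1.** With probability at least $1-\delta$, the modified algorithm satisfies, for all $T\ge1$,
$$R_T\le\begin{cases}C\sqrt T\Lambda^\alpha+Cm\sqrt{\log(e/\delta)}&\text{if }\nu<2,\\[2pt] C_\delta(\sqrt{T\Lambda}+m)&\text{if }\nu\ge2\text{ and }d=1.\end{cases}$$

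*Proof.* The periods not spent waiting form a run of Algorithm 1, so the earlier bounds cover them. Phase $k$ has at most $m(1+\log_2n_k)$ waiting periods. On the events used in those proofs, each costs at most $6B\sqrt{z_{k-1}/n_{k-1}}$ if $k\ge1$, and at most $B\sqrt{z_0}$ if $k=0$.

The $n_k$ grow at least geometrically, and $z_k=z_0+2\log(k+1)$. Moreover $\log n_k=O(k+1)$, by definition when $\nu<2$ and by (4.2) otherwise. Summing over $k$ gives the additive terms. ∎

The lower bounds remain valid under the independent delays of [23], since a policy without delays can simulate them.

## 6 Explicit Formulas

For one product and a fixed small $\delta$, the rates are as follows.

| Least smoothness $\nu$ | $\sqrt{\gamma_TT\log T}$ | Optimal order |
|---|---|---|
| $1/2$ | $\tilde O(T^{3/4})$ | $\sqrt T(\log\log T)^{3/2}$ |
| $3/2$ | $\tilde O(T^{5/8})$ | $\sqrt T(\log\log T)^{7/6}$ |
| $2$ | $\tilde O(T^{3/5})$ | $\sqrt{T\log\log T}$ |
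| $5/2$ | $\tilde O(T^{7/12})$ | $\sqrt{T\log\log T}$ |
| $\infty$ | $O(\sqrt T\log^{3/2}T)$ | $\sqrt{T\log\log T}$ |

The first row lies outside the differentiability assumption of [23]. The second row corresponds to their experiments.

## 7 Conclusion and Discussion

For Matérn and squared exponential priors, we have found the optimal order of the time-uniform regret in the single-product model of [23]. For $\nu<2$, the result holds in every dimension and is also sharp in the confidence level.

Several questions remain. We do not treat other kernels, or $\nu\ge2$ with several products. The policy uses the prior through $\nu$ and $B$, and its constants are not optimized. We do not know whether a UCB rule attains the same rates.

## Appendix

### A. Proof of Proposition 4.1

We begin with a statement about independent variables.

**Lemma A.1.** Let $Y_i\sim N(\mu_i,1)$ be finitely many independent variables, and let $Z(u)=\#\{i:Y_i\ge\max Y-u\}$. For $L,D\ge1$ there is $c=c(L,D)>0$ such that, for all means and all real $n>0$,
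$$\mathbb P\big(Z(L)\ge n,\ \text{and }Z(u)\le Lnu^D\text{ for all }u\ge1\big)\le2e^{-cn}.$$

*Proof.* We may assume there are at least $n$ variables. Choose $y$ with $\sum_i\mathbb P(Y_i\ge y)=n/8$. By Chernoff's bound, at least $n$ variables reach $y$ with probability at most $(e/8)^n\le e^{-n}$. Outside that event, $Z(L)\ge n$ implies
$$\max Y<y+L.\tag{A.1}$$
For integers $q\ge1$, let $h_q=\#\{i:\mu_i\ge y-q\}$.

Suppose first that $h_q>4Ln(q+L)^D$ for some $q$. Each of these $h_q$ variables reaches $y-q$ with probability at least $1/2$. By Hoeffding's inequality, at least $h_q/4$ do so, except with probability $e^{-h_q/8}\le e^{-n/2}$. Together with (A.1), this gives $Z(q+L)>Ln(q+L)^D$, which excludes the event in the lemma.

Suppose instead that $h_q\le4Ln(q+L)^D$ for all $q$. Choose an integer $K=K(L,D)$ such that $\sum_{q\ge K}h_{q+1}e^{-q^2/2}\le n/16$. Indices with $\mu_i<y-K$ then contribute at most $n/16$ to the sum defining $y$. Hence at least $n/16$ indices have $\mu_i\ge y-K$. So (A.1) has probability at most $\exp(-n\,\mathbb P(N(0,1)>K+L)/16)$. ∎

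*Comparing scales.* Write $N_j=N_j(\phi,1)$. For $u\ge1$, let $j'=\max(0,j-\lceil\nu^{-1}\log_2u\rceil)$. The level-$j'$ ancestor of a cube counted by $N_j(\phi,u)$ is counted by $N_{j'}$. Thus
$$N_j(\phi,u)\le2^{d(j-j')}N_{j'},\qquad2^{j-j'}\le2u^{1/\nu}.\tag{A.2}$$
It therefore suffices to prove $\mathbb P(N_j\ge n)\le Ce^{-cn}$ for $n\ge1$.

Call level $k$ *regular* if $N_{k'}\le2^{k-k'}N_k$ for all $k'\le k$. At a regular level, (A.2) gives
$$N_k(\phi,u)\le Cu^{(d+1)/\nu}N_k\qquad\text{for all }u\ge1.\tag{A.3}$$

*Extracting independent variables.* The component of $\phi$ with index $*$ has spectral density at least $cS_*$. For $\phi=r-r_l$, this holds because the density is
$$\min(S_*,S_*(2^l))+(S_*-S_*(2^{l-1}))_+$$
and $S_*(2^l)\ge2^{-2\nu-d}S_*(2^{l-1})$. So (2.2) applies at every level.

Split $\mathcal Q_k$ into $2^d$ classes, in each of which the cubes $2Q$ have disjoint interiors. By (2.2), there is $c_0>0$ such that within a class
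$$\Big\|\sum_Qx_Qc_0\varepsilon_k\chi_Q\Big\|_H^2\le\sum_Qx_Q^2$$
in the Cameron–Martin space of $\phi$. By duality, subtracting $c_0^2\varepsilon_k^2\sum_Q\chi_Q\otimes\chi_Q$ from the covariance of $\phi$ leaves a positive semidefinite kernel. Hence $\phi$ has the law of
$$\phi_0+c_0\varepsilon_k\sum_Q\xi_Q\chi_Q,$$
where $\phi_0$ is a continuous GP and the $\xi_Q$ are standard normal, all independent. Given $\phi_0$, the variables $Y_Q=\max_Q\phi/(c_0\varepsilon_k)$ in the class are therefore independent Gaussians of unit variance.

*The tail bound.* Suppose $k$ is regular and $N_k=n'$. Some class contains at least $2^{-d}n'$ of the counted cubes. In that class, $Z(1/c_0)\ge2^{-d}n'$ and $Z(u)\le N_k(\phi,c_0u+1)$. By (A.3) and Lemma A.1,
$$\mathbb P(k\text{ is regular},\ N_k=n')\le Ce^{-cn'}.$$

Finally, if $N_j\ge n$, choose $k\le j$ maximizing $2^kN_k$. This level is regular and has $N_k\ge2^{j-k}n$. Therefore
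$$\mathbb P(N_j\ge n)\le\sum_{k\le j}\ \sum_{n'\ge2^{j-k}n}Ce^{-cn'}\le Ce^{-cn}.\qquad∎$$

### B. Proof of Proposition 4.2

For $j=0$ there is only one cube. For $j\ge1$, let $\phi=r-r_j$, which is independent of all the $W_j(Q)$. Choose a maximizer $p'$ of $\phi$ and a cube $Q'\in\mathcal Q_j$ containing it. Since $r(p^*)\ge r(p')$,
$$\max\phi-\phi(p^*)\le r_j(p^*)-r_j(p')\le C\varepsilon_j\big(W_j^*+W_j(Q')\big).$$

Let $q\ge1$. If $q\le W_j^*<q+1$ and $W_j(Q')\le q$, then $Q_j^*$ is among the cubes counted by $N_j(\phi,Cq)$. Conditioning on $\phi$ and using Proposition 4.1, we obtain
$$\mathbb P(q\le W_j^*<q+1)\le\big(1+\mathbb EN_j(\phi,Cq)\big)Ce^{-cq^2}\le Cq^{d/\nu}e^{-cq^2}.$$
This proves the first assertion.

The definition of $W_j^*$ gives, for $x\in\mathcal P$ and $|\beta|\le d+3$,
$$|\partial^\beta r_j(x)|\le C\varepsilon_j2^{j|\beta|}(1+2^j|x-p^*|)^{\nu/2}W_j^*,\tag{B.1}$$
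and the same bound holds for each $u_{i,j}$. When $\nu<2$, the variables
$$X_k=\sum_{j\le k}2^{-(2-\nu)(k-j)}W_j^*+\sum_{j>k}2^{-\nu(j-k)/2}W_j^*\tag{B.2}$$
are uniformly sub-Gaussian.

Let $v=p_k^\circ-p^*$. As $p_k^\circ$ is nearest in every coordinate, $p^*-v\in\mathcal P$. Hence
$$\Delta(p_k^\circ)\le2r(p^*)-r(p^*+v)-r(p^*-v).$$
Apply (B.1) with $|\beta|=2$ to the bands $j\le k$, and with $\beta=0$ to the others. The right side is then at most $C\varepsilon_kX_k$. ∎

### C. Proof of Proposition 4.3

Write $\phi=r_{\le j}$, $\psi=r_{>j}$ and $y=\max\phi+\sqrt z\,\varepsilon_j$. Let $E(j,z)$ be the event that both of the following hold.

1. Some $Q\in\mathcal Q_j$ has $2Q\subset\mathcal P$ and $|\partial^\beta(\max\phi-\phi)|\le\sqrt z\,\varepsilon_j2^{j|\beta|}$ on $2Q$ for all $|\beta|\le d+3$.
2. $\mathbb P(\max r>y\mid\mathcal G_j)\le1/4$.

*Step 1: the event is likely.* Let $p'$ be a $\mathcal G_j$-measurable maximizer of $\phi$, and put $X=X_j+|\psi(p')|/\varepsilon_j$. By (B.2) and independence, $\mathbb EX\le C$. By (B.1),
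$$\max r-\max\phi\le\psi(p^*)\le CX\varepsilon_j,\qquad\max\phi-\phi(p^*)\le\psi(p^*)-\psi(p')\le CX\varepsilon_j.$$
The first bound and two applications of Markov's inequality show that condition 2 fails with probability at most $Cz^{-1/2}$.

Suppose $\operatorname{dist}(p^*,\partial\mathcal P)\ge2^{1-j}$, so that $2Q_j^*\subset\mathcal P$. On this cube, (B.1) gives $|\partial^\beta\phi|\le CX\varepsilon_j2^{j|\beta|}$ for $2\le|\beta|\le d+3$. Expand $\phi$ from $p^*$ to distance $2^{-j-1}$ in both directions along each axis. Since $\phi\le\max\phi$, we get $|\nabla\phi(p^*)|\le CX\varepsilon_j2^j$. Taylor's theorem now shows that $Q_j^*$ satisfies condition 1 unless $CX>\sqrt z$. This proves the probability bound.

For the remaining steps, condition on $\mathcal G_j$ within $E(j,z)$, and let $Q$ be the first cube satisfying condition 1.

*Step 2: a plateau.* Put $\eta=\varepsilon_jz^{-\nu/d}$ and
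$$\mathcal A=\{|\psi|\le\eta\text{ on }2Q\}\cap\{|\psi|\le y-\phi\text{ on }\mathcal P\}.$$
Rescale $2Q$ to a unit cube and divide by $\varepsilon_j$. Each component of $f_{>j}$ then has spectral density at most $C(1+\|\omega\|^2)^{-\nu-d/2}$. By Anderson's inequality, the small-ball bound and independence of the components, the first event has probability at least $e^{-Cz}$. By condition 2 and the symmetry of $\psi$, the second has probability at least $1/2$. The correlation inequality gives $\mathbb P(\mathcal A)\ge e^{-Cz}$.

Let $h=\chi_Q(y-\phi)$. Then $\phi+h\le y$ everywhere, with equality on $Q$. Thus, on $\mathcal A$,
$$r+h\le y+\eta\ \text{ on }\mathcal P,\qquad r+h\ge y-\eta\ \text{ on }Q.\tag{C.1}$$
Condition 1 and (2.2) give $\|h/w_*\|_H^2\le Cz$, where $H$ now refers to the component of $f_{>j}$ with index $*$.

*Step 3: a hidden peak.* Let $j'$ be the least integer with $M:=2^{d(j'-j)}\ge z^{2\alpha-1}$. Then $M\ge4$ and $\varepsilon_{j'}\ge c\eta/\sqrt z$.

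For each of the $M$ subcubes $q\in\mathcal Q_{j'}$ of $Q$, let $b_q\ge0$ be a rescaled copy of a fixed smooth bump, with maximum $4\eta$ and support in the interior of $q$. By (2.2) at level $j'$,
$$\|b_q/w_*\|_H^2\le C\eta^2/\varepsilon_{j'}^2\le Cz.$$
By (C.1), on $\mathcal A$ every price outside the interior of $q$ has gap at least $2\eta$ for $r+h+b_q$.

*Step 4: the peak is missed.* Let $F_q$ be the event that $\mathcal A$ holds and at most $2T/M$ of the first $T$ prices lie in the interior of $q$. On $\mathcal A$, at least half of the $F_q$ occur. So for some $q$,
$$\mathbb E\,\mathbb P_{f\oplus h}(F_q)\ge\mathbb P(\mathcal A)/2.$$

Since $T=\lfloor z^{2\alpha}/\eta^2\rfloor$, on $F_q$ we have
$$\sum_{t\le T}b_q(p_t)^2\le32\eta^2T/M\le32z,\qquad R_T(r+h+b_q)\ge\eta T\ge\tfrac12z^\alpha\sqrt T.$$
Define $\Phi(f)=\mathbb P_f(R_T\ge\frac12z^\alpha\sqrt T)$. By (2.4), $\mathbb E\Phi(f\oplus(h+b_q))\ge e^{-Cz}$. By (2.3) and the two norm bounds, $\mathbb E\Phi(f)\ge e^{-Cz}$ with a larger $C$. ∎

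### D. Proof of Proposition 4.4

Put $K_n=c_1(\log n)^\gamma$ and $e_n=(t_{n-1}\mathbb E\|f_{>n^2}\|_\infty^2)^{1/2}$. By (2.1), $\sum_ne_n<\infty$.

Let $\mathcal H_n$ be generated by $\mathcal G_{n^2}$, the policy's random seed and the first $t_{n-1}$ observations. Define
$$B_n'=\{R_T\ge\tfrac12K_n\sqrt T\text{ for some }T\in[t_{n-1},t_n]\},$$
$$B_n=\{R_T(r_{\le(n+1)^2})\ge(\tfrac12K_n-1)\sqrt T\text{ for some }T\in[t_{n-1},t_n]\}.$$
Then $B_n\in\mathcal H_{n+1}$. The two regrets differ by at most $CT\|f_{>(n+1)^2}\|_\infty$. By Markov's inequality, outside an event of probability $Ce_{n+1}$,
$$|R_T-R_T(r_{\le(n+1)^2})|\le\sqrt T\qquad\text{for all }T\le t_n.\tag{D.1}$$

Let $\tilde{\mathbb P}$ be the law under which the first $t_{n-1}$ observations are generated from $f-f_{>n^2}$, and the later ones from $f$. The relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is at most $Ce_n^2$. By Pinsker's inequality, their total variation distance is at most $Ce_n$.

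Under $\tilde{\mathbb P}$, the field $f_{>n^2}$ is independent of $\mathcal H_n$. Apply the hypothesis to the continuation of the policy after time $t_{n-1}$. Since $t_{n-1}+T_n\le2T_n\le t_n$, this gives $\tilde{\mathbb P}(B_n'\mid\mathcal H_n)\ge1/n$ on $E_n$.

Fix $n_0$, and let $D_n\in\mathcal H_n$ be the event that none of $B_{n_0},\dots,B_{n-1}$ occurs. Combining the estimates,
$$\mathbb P(D_n\cap B_n)\ge\frac{\mathbb P(D_n\cap E_n)}n-C(e_n+e_{n+1}).$$
The events on the left are disjoint, so $\liminf_n\mathbb P(D_n\cap E_n)=0$. Hence $\mathbb P(\mathcal I\cap\bigcap_nD_n)=0$.

As $n_0$ is arbitrary, $B_n$ occurs infinitely often almost surely on $\mathcal I$. By the Borel–Cantelli lemma, (D.1) holds for all large $n$. Finally, $\log\log T\sim2\log n$ on $[t_{n-1},t_n]$, which gives the result. ∎

### E. Proof of Proposition 4.5

Almost surely $r$ is $C^1$, and $r'$ is nonzero at both endpoints. If $p^*$ is an endpoint, then $\Delta(p)\asymp|p-p^*|$ and (4.1) follows. So assume $\mathcal I$.

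If $\nu>2$, then $r$ is $C^2$. Bulinskaya's lemma [2] states that a $C^1$ process on an interval with uniformly bounded marginal densities almost surely has no common zero with its derivative. Applied to $r'$, it gives $r''(p^*)<0$. Thus $\Delta(p)\asymp|p-p^*|^2$, and (4.1) follows.

Now let $\nu=2$. Define the curvature at level $k$ by
$$a_k(x)=-\sum_{j\le k}\sum_iw_i(x)u_{i,j}''(x),\qquad a_k^*=a_k(p^*).$$
Proposition 4.2 gives $W_k^*=O(\sqrt{\log k})$ almost surely. Implied constants below may depend on the path. Using (B.1) and $r'(p^*)=0$, we obtain for $|x-p^*|\le2^{-k}$
$$|a_{k+1}^*-a_k^*|+|a_k(x)-a_k^*|+|r_{\le k}''(x)+a_k^*|+2^k|r_{\le k}'(p^*)|+4^k|r_{>k}(x)|=O(\sqrt{\log k}).\tag{E.1}$$
Taylor's theorem then gives
$$\Delta(x)=\tfrac12a_k^*(x-p^*)^2+O(4^{-k}\sqrt{\log k}).\tag{E.2}$$
Since $\Delta\ge0$, it follows that $a_k^*\ge-O(\sqrt{\log k})$.

We claim that $a_k^*>\log k$ for all large $k$. If this fails at a large $k$, then by (E.1) the grid point $x=p_k^\circ$ satisfies
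$$\min_{j\le k}a_j(x)\ge-\log k,\qquad a_k(x)\le2\log k,\qquad|r_{\le k}'(x)|\le2^{-k}\log k.\tag{E.3}$$

For fixed $x$, the sequence $a_j(x)$ has independent centred Gaussian increments with variances in $[c,C]$. Embed it in a Brownian motion run for a time of order $k$. Except with probability $O(k^{-2})$, the motion oscillates by at most $\log k$ between consecutive embedding times. The first two conditions in (E.3) then force it to stay above $-2\log k$ and end below $2\log k$. By the reflection principle, these two conditions have probability at most $Ck^{-3/2}\log^3k$.

By stationarity, $u_{0,0}'(x)$ is independent of the sequence $a_j(x)$ and of the other summands of $r_{\le k}'(x)$. The third condition therefore has conditional probability at most $C2^{-k}\log k$.

A union bound over the $2^k+1$ grid points gives $Ck^{-3/2}\log^4k$, which is summable. This proves the claim.

It follows that $a_k^*\to\infty$, that $a_{k+1}^*/a_k^*\to1$, and that
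$$\Delta(x)=\big(\tfrac12+o(1)\big)a_k^*(x-p^*)^2\qquad\text{for }2^{-k-1}\le|x-p^*|\le2^{-k}.\tag{E.4}$$
In particular $2^{-k}a_k^*$ is eventually decreasing, and (4.1) follows. ∎

### F. Proof of Theorem 4.3(b)

For a function $b$, put $J(b)=\max(r+b)+\max(r-b)-2\max r$. For any prices,
$$R_T(r+b)+R_T(r-b)=2R_T+TJ(b)\ge TJ(b).\tag{F.1}$$

**The case $\nu=2$.** Let $j=n^2$, and let $x$ be a $\mathcal G_j$-measurable maximizer of $r_{\le j}$. Put
$$a=a_j(x),\qquad\theta=(\log n)^{1/4}2^{-j},\qquad v=\theta/a,\qquad G=\theta^2/a.$$
Let $b(p)=\theta(p-x)\chi_Q(p)$, where $Q$ is the interval of length $2^{-j}$ centred at $x$. By (2.2), $\|b/w_*\|_H^2\le C\sqrt{\log n}$.

Let $F_n$ be the event that
$$1\le a\le j^2,\qquad b^2\le CG(\Delta+G)\text{ on }\mathcal P,\qquad J(b)\ge G/2.$$
We first show that $\mathbb P(\mathcal I\setminus F_n)\to0$. The estimates in the next two paragraphs hold in probability on $\mathcal I$.

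We have $\Delta(x)\le r_{>j}(p^*)-r_{>j}(x)=O_{\mathbb P}(4^{-j})$. By (4.1) and (E.4), this forces $|x-p^*|\le2^{-j}$. Then (E.1) gives $a\sim a_j^*$, where $\log j<a_j^*=O(j\sqrt{\log j})$. Moreover $r_{\le j}'(x)=0$, while Proposition 4.2 gives $r_{\le j}'(p^*)=-r_{>j}'(p^*)=O_{\mathbb P}(2^{-j})$. Hence
$$|x-p^*|=O_{\mathbb P}(2^{-j}/a)=o_{\mathbb P}(v),\qquad v=o_{\mathbb P}(2^{-j}).$$

There are $O(\log a)$ dyadic scales between $v$ and $2^{1-j}$. Across them, $a_k^*$ changes by $O(\log a\sqrt{\log j})=o(a)$. So $\Delta(p)\sim a(p-p^*)^2/2$ for $v\le|p-p^*|\le2^{1-j}$. The bound on $b^2$ follows from $|b(p)|\le2\theta\max(|p-p^*|,v)$ and the location of its support. Evaluating $r\pm b$ at $p^*\pm v$ gives
$$J(b)\ge2\theta v-(1+o(1))av^2\sim G.$$
This proves the claim about $F_n$.

Set $E_n=\{\mathbb P(F_n\mid\mathcal G_j)\ge1/2\}$. Since $\mathbb P(\mathcal I\mid\mathcal G_j)\to\mathbf 1_{\mathcal I}$, we have $\mathbb P(\mathcal I\setminus E_n)\to0$. For a small constant $c'$, take
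$$T=T_n=\lceil c'G^{-2}\log n\rceil=\lceil c'a^216^j\rceil.$$
On $E_n$, this lies in $[t_{n-1},t_n/2]$ for large $n$.

Condition on $\mathcal G_j$ within $E_n$. Either $R_T\ge TG$ with probability at least $1/4$, or $F_n\cap\{R_T<TG\}$ has probability at least $1/4$. In the second case, (F.1) shows that for one choice of sign the event
$$\Big\{R_T(r\pm b)\ge TG/4,\quad\sum_{t\le T}b(p_t)^2\le CTG^2\Big\}$$
has probability at least $1/8$. Applying (2.4) and then (2.3), in either case we obtain
$$\mathbb P(R_T\ge TG/4\mid\mathcal G_j)\ge c\exp\big(-CTG^2-C\sqrt{\log n}\big)\ge1/n$$
for large $n$. Since $TG\ge\sqrt{c'T\log n}$, Proposition 4.4 applies with $\gamma=1/2$.

**The case $\nu>2$.** Let $k_0$ be the claims kernel. Fix an interior point $x$, and put
$$h_1=k_0(\cdot,x),\qquad h_2=\partial_xk_0(\cdot,x),\qquad b_y=h_2-\frac{h_2(y)}{h_1(y)}h_1.$$
On a small interior closed interval $I$ around $x$, we have $b_y(y)=0$ and $b_y'(y)\ge c$.

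Regressing $f_0$ on $(f_0(x),f_0'(x))$ gives $r=r^\perp+\xi_1h_1+\xi_2h_2$. Here $\xi$ is a nondegenerate Gaussian vector, independent of the demand and of the residual claims process. Condition on those two processes.

For an integer $\Gamma$, let $U$ be the set of $\xi$ with $|\xi|\le\Gamma$, $p^*\in I$ and
$$\Gamma^{-1}(p-p^*)^2\le\Delta(p)\le\Gamma(p-p^*)^2\qquad\text{for all }p.$$
By Appendix E, countably many such events cover $\mathcal I$ up to a null set. Constants may now depend on $I$ and $\Gamma$.

For $\xi,\tilde\xi\in U$, adding the two lower bounds gives
$$2\Gamma^{-1}|p^*-\tilde p^*|^2\le C|\xi-\tilde\xi|\,|p^*-\tilde p^*|.$$
So $p^*$ is Lipschitz on $U$. For small $\theta$, the maps of $\xi$ induced by $r\mapsto r\pm\theta b_{p^*}$ thus shrink distances by at most a factor of two, and they have bounded range. Each therefore carries the law of $\xi$ restricted to $U$ to a measure bounded by $C$ times the law of $\xi$.

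Let $T_n=n!$, $\rho_n=\sqrt{c'T_n\log n}$, $\theta_n^2=\rho_n/T_n$ and $b=\theta_nb_{p^*}$. On $U$ we have $b^2\le C\theta_n^2\Delta$, so $|b|\le\Delta+C\theta_n^2$ and
$$R_T(r\pm b)\le2R_T+CT\theta_n^2.\tag{F.2}$$
Evaluating $r\pm b$ at $p^*\pm c\theta_n$ gives $J(b)\ge8\kappa\theta_n^2$ for large $n$, with $\kappa>0$ independent of $c'$.

Fix $n_0\ge2$. Let $D_n$ be the event that $\xi\in U$ and $R_{T_l}\le\kappa\rho_l$ for $n_0\le l\le n$. Let $V_n$ be the event that $n$ is the first index $l\ge n_0$ with $R_{T_l}>3\kappa\rho_l$.

Take $n$ large and work on $D_n$. Since $\max_{n_0\le l<n}\theta_n/\theta_l\to0$, (F.2) gives $R_{T_l}(r\pm b)\le3\kappa\rho_l$ for $n_0\le l<n$. By (F.1), $R_{T_n}(r\pm b)\ge4\kappa\rho_n$ for at least one sign. For that sign, the same prices realize $V_n$ for $f\oplus(\pm b)$. Also $\sum_{t\le T_n}b(p_t)^2\le Cc'\log n$.

By (2.4) and the bound on the image measures,
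$$\mathbb P(V_n)\ge c\,n^{-Cc'}\,\mathbb P(D_n)^2.$$
Choose $c'$ with $Cc'\le1$. The $V_n$ are disjoint and the $D_n$ decrease, so $\mathbb P(D_n)\to0$. As $n_0$ is arbitrary, almost surely on $\{\xi\in U\}$ we have $R_{T_n}>\kappa\rho_n$ infinitely often. Since $\log\log T_n\sim\log n$, the proof is complete. ∎

## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
2. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
3. M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31, 1978.
4. N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
5. E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.
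6. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.
7. S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
8. J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
9. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
10. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.
11. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
12. H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
13. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
14. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
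15. S. Shekhar and T. Javidi. Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12, 2018.
16. N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
17. S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
18. S. Vakili, D. Ahmed, A. Bernacchia and C. Pike-Burke. Delayed feedback in kernel bandits. *ICML*, 2023.
19. S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
20. A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR* 12, 2011.
21. A. Verma, Z. Dai and B. K. H. Low. Bayesian optimization under stochastic delayed feedback. *ICML*, 2022.
22. Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.* 70, 2022.
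23. Y. Zhang and N. Walton. Adaptive pricing in insurance: generalized linear models and Gaussian process regression approaches. arXiv:1907.05381, 2019.
24. Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
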